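\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}_{\mathcal{H}}}
\newcommand{\Sph}{\mathbf{S}_{\mathcal{H}}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

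\title{\sffamily On minimal angles and translates of convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two closed convex cones in a Hilbert space that meet only at the origin, the first of which is not a linear subspace. Bauschke, Ouyang and Wang gave three conditions, each of which forces the polar cone of the first to meet the dual cone of the second nontrivially. Their proof passes through principal vectors, weak compactness and the closedness of the difference of the cones.

We prove the full theorem in a few lines by translating the first cone into itself, away from the origin. The only tools are the projection theorem and the Bolzano--Weierstrass theorem. We also give short proofs of the other two main results of these authors, and we answer a question from their sequel.
\end{abstract}

\section{Introduction}

In all that follows,
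\[
\boxed{\ \HH \text{ is a real Hilbert space,}\ }
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. The symbols $K_1$ and $K_2$ stand for nonempty closed convex cones in $\HH$.

Deutsch and Hundal \cite{DH} carried the classical angles between subspaces (surveyed in \cite{Deutsch}) over to convex sets. Bauschke, Ouyang and Wang \cite{BOW1} then studied the cosine $c_0(K_1,K_2)$ of the minimal angle between two cones. Their paper culminates in \cite[Theorem~4.11]{BOW1}: if $K_1$ is not a linear subspace, then
\begin{equation}\label{eq:main}
K_1\cap K_2=\{0\}\quad\Longrightarrow\quad K_1^{\ominus}\cap K_2^{\oplus}\neq\{0\},
\end{equation}
provided that one cone is finite-dimensional or that $K_2$ is, or lies in, a suitable hyperplane. This is a separation theorem. Its classical relatives are Klee's theorem on two cones, one of them locally compact \cite{Klee}, and the finite-dimensional results in \cite[Section~11]{Rock}.

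The expensive step in \cite{BOW1} is to show that $K_1-K_2$ is closed. We observe that this step can be omitted. (For a different theorem, the duality of the Friedrichs angle between subspaces, closedness of the sum was recently bypassed in \cite{BKM}.) Our results are the following.
\begin{enumerate}
\item[\textbf{R1:}] Theorem~\ref{t:main} contains all cases of \cite[Theorem~4.11]{BOW1}. Its proof needs no auxiliary lemma, no weak topology, no calculus of polar cones and no closedness criterion.
\item[\textbf{R2:}] Propositions~\ref{p:formulas} and~\ref{p:closed} recover the other two main results of \cite{BOW1}, on formulas for $c_0$ and on the closedness of $K_1-K_2$, from the projection theorem alone.
\item[\textbf{R3:}] Corollary~\ref{c:question} answers \cite[Question~4.1]{BOW2} in the negative.
\end{enumerate}

Section~\ref{s:prelim} recalls the projection theorem and the two angles. The main proof is in Section~\ref{s:main}, where it is also compared with earlier arguments. Sections~\ref{s:other} and~\ref{s:appl} treat \textbf{R2} and \textbf{R3}, respectively.

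Our notation is that of \cite{BOW1}. The closed unit ball and the unit sphere are $\BB$ and $\Sph$. A nonempty set $D\subseteq\HH$ has the \emph{polar cone} $D^{\ominus}:=\{v\in\HH : (\forall x\in D)\ \innp{x,v}\le 0\}$, the \emph{dual cone} $D^{\oplus}:=-D^{\ominus}$, and the \emph{orthogonal complement} $D^{\perp}:=D^{\ominus}\cap D^{\oplus}$.

\section{Preliminaries}\label{s:prelim}

\subsection*{Cones and nearest points}

A nonempty closed convex cone $K$ contains $0$ and is stable under addition. It is therefore a linear subspace exactly when $-K\subseteq K$.

\begin{fact}[projection theorem]\label{f:proj} {\rm\cite[Theorem~3.16]{BC}}
Every $z\in\HH$ has a unique nearest point $\Pro_Cz$ in a given nonempty closed convex set $C\subseteq\HH$, and $\innp{w-\Pro_Cz,z-\Pro_Cz}\le0$ for all $w\in C$. In particular, $v:=\Pro_C0$ satisfies
\begin{equation}\label{eq:proj}
(\forall w\in C)\quad \innp{w,v}\ge\norm{v}^2.
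\end{equation}
\end{fact}

\subsection*{Angles between cones}

\begin{definition}\label{d:angles} \cite[Definitions~2.3 and 3.2, Proposition~3.3(4)]{DH}
The cosines of the \emph{minimal angle} and of the \emph{angle} between $K_1$ and $K_2$ are
\begin{align*}
c_0(K_1,K_2)&:=\sup\{\innp{x,y} : x\in K_1\cap\BB,\ y\in K_2\cap\BB\}\in[0,1],\\
c(K_1,K_2)&:=c_0\big(K_1\cap(K_1\cap K_2)^{\ominus},\,K_2\cap(K_1\cap K_2)^{\ominus}\big).
\end{align*}
\end{definition}

Scaling gives
\begin{equation}\label{eq:cs}
(\forall x\in K_1)(\forall y\in K_2)\quad \innp{x,y}\le c_0(K_1,K_2)\norm{x}\norm{y}.
\end{equation}
Taking $x=y$, we see that
\begin{equation}\label{eq:one}
K_1\cap K_2\ne\{0\}\quad\Longrightarrow\quad c_0(K_1,K_2)=1.
\end{equation}

\section{Intersections of polar and dual cones}\label{s:main}

Conditions \ref{i:hyp}--\ref{i:fin} below are those of \cite[Theorem~4.11]{BOW1}. Condition~\ref{i:angle} is not stated there, although the argument in \cite{BOW1} covers it. Here it costs one more line.

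\begin{theorem}\label{t:main}
Suppose that $K_1\cap K_2=\{0\}$, that $K_1$ is not a linear subspace, and that at least one of these conditions is satisfied:
\begin{enumerate}
\item\label{i:hyp} $K_2=\{u\}^{\perp}$ for some $u\in\HH$.
\item\label{i:sub} $K_2\subseteq\{u\}^{\perp}$ and $K_1\cap\{u\}^{\perp}=\{0\}$ for some $u\in\HH$.
\item\label{i:fin} $K_1$ or $K_2$ lies in a finite-dimensional linear subspace.
\item\label{i:angle} $c_0(K_1,K_2)<1$.
\end{enumerate}
Then for every $a\in K_1$ with $-a\notin K_1$ there is $v\in K_1^{\oplus}\cap K_2^{\ominus}$ with $\innp{a,v}>0$. In particular,
\[
K_1^{\oplus}\cap K_2^{\ominus}\neq\{0\}\quad\text{and}\quad K_1^{\ominus}\cap K_2^{\oplus}\neq\{0\}.
\]
\end{theorem}

\begin{proof}
Such a vector $a$ exists because $K_1$ is not a linear subspace. The translate
\[
A:=a+K_1
\]
is a closed convex subset of $K_1$, and $0\notin A$. It suffices to find $v\in\HH$ such that
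\begin{equation}\label{eq:goal}
(\forall w\in A-K_2)\quad\innp{w,v}>0.
\end{equation}
Indeed, we then have $\innp{a+tz,v}>0$ for all $t\ge0$ and $z\in K_1\cup(-K_2)$. Setting $t=0$ gives $\innp{a,v}>0$. Letting $t\to\infty$ gives $v\in K_1^{\oplus}\cap K_2^{\ominus}$, that is, $-v\in K_1^{\ominus}\cap K_2^{\oplus}$.

\emph{Assume \ref{i:sub}, of which \ref{i:hyp} is a special case.} The functional $\innp{\cdot,u}$ has no zero on the convex set $A$, so its sign on $A$ is constant. As it vanishes on $K_2$, either $u$ or $-u$ satisfies \eqref{eq:goal}.

\emph{Assume \ref{i:fin} or \ref{i:angle}.} Let $v$ be the point of least norm in the closed convex set $\overline{A-K_2}$. If $v\ne0$, then \eqref{eq:proj} yields \eqref{eq:goal}. Suppose that $v=0$, and take $x_k\in A$ and $y_k\in K_2$ with $x_k-y_k\to0$. Since $A$ is closed and misses $0$, we have $\inf_k\norm{x_k}>0$. Hence
\[
p_k:=\frac{x_k}{\norm{x_k}}\in K_1\quad\text{and}\quad q_k:=\frac{y_k}{\norm{x_k}}\in K_2
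\qquad\text{satisfy}\qquad \norm{p_k}=1\quad\text{and}\quad p_k-q_k\to0.
\]
Under \ref{i:fin}, one of these two bounded sequences converges along a subsequence. The other then has the same limit, which is a unit vector in $K_1\cap K_2$. Under \ref{i:angle}, the inequality $\innp{p_k,q_k}\le c_0(K_1,K_2)\norm{q_k}$ gives $1\le c_0(K_1,K_2)$ in the limit. Both outcomes contradict the hypotheses.
\end{proof}

Together with \eqref{eq:one}, the next statement contains \cite[Corollary~4.12]{BOW1}.

\begin{corollary}\label{c:angles}
Under the hypotheses of Theorem~\ref{t:main}, $c_0(K_1^{\ominus},K_2^{\oplus})=c_0(K_1^{\oplus},K_2^{\ominus})=1$. In particular, this holds whenever $K_1$ is not a linear subspace and $c_0(K_1,K_2)<1$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:one} to the two intersections in Theorem~\ref{t:main}. For the second assertion, \eqref{eq:one} also shows that $c_0(K_1,K_2)<1$ implies $K_1\cap K_2=\{0\}$.
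\end{proof}

\begin{remark}[comparison with earlier proofs]\label{r:compare}\leavevmode
\begin{enumerate}
\item In \cite{BOW1}, condition \ref{i:hyp} requires nested case distinctions, because a segment in $K_1$ may cross the hyperplane at the origin. A segment in $A$ cannot do so.

\item Under \ref{i:fin}, the proof in \cite{BOW1} constructs principal vectors by weak compactness (Proposition~3.3 and Lemma~3.4 there) and deduces $c_0(K_1,K_2)<1$ (Proposition~4.4). A second weak compactness argument shows that $K_1-K_2$ is closed (Theorem~4.7). The bipolar theorem and the formula for the polar of an intersection then reduce the claim to $K_1-K_2\ne\HH$, which is checked algebraically.

\item The shortest variant that we know takes the closedness from Dieudonn\'e's theorem \cite{Dieu} and the algebra from \cite[Lemma~4.1]{BOW2}. That lemma is the closest antecedent of our proof: it observes that $-a=x-y$, with $x\in K_1$ and $y\in K_2$, forces $a+x\in K_1\cap K_2$. We apply this observation to approximate solutions, which makes the closedness theorem unnecessary. Normalizing a sequence and separating by a point of least norm are standard devices; see, e.g., \cite[Sections~8 and~9]{Rock} and \cite[Chapter~3]{BC}.
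\end{enumerate}
\end{remark}

Closedness of $K_1-K_2$ is not concealed in our argument. The proof works in every real normed space if $u$ and $v$ are read as continuous linear functionals, Hahn--Banach separation replaces \eqref{eq:proj}, and \ref{i:angle} is read as saying that the set of unit vectors of $K_1$ has positive distance from $K_2$. In that setting, $K_1-K_2$ can fail to be closed.

\begin{example}\label{e:l1}
Give $\ell^1\times\RR\times\RR$ the sum norm. Put $f(x):=\sum_{n\ge1}x_n$, $g(x):=\sum_{n\ge1}(1+\frac1n)x_n$, and
\[
K_1:=\{(x,f(x),0) : x\in\ell^1_+\},\qquad K_2:=\{(y,0,g(y)) : y\in\ell^1_+\}.
\]
Then every unit vector of $K_1$ has distance at least $\frac12$ from $K_2$, but $K_1-K_2$ is not closed.
\end{example}

\begin{proof}
The middle coordinate equals $\frac12$ at unit vectors of $K_1$ and vanishes on $K_2$. With the standard unit vectors $e_n$, the choice $x=e_n$, $y=\frac{n}{n+1}e_n$ shows that $(0,1,-1)\in\overline{K_1-K_2}$. Membership in $K_1-K_2$ would require $x\in\ell^1_+$ with $f(x)=g(x)=1$, whereas $f<g$ on $\ell^1_+\smallsetminus\{0\}$.
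\end{proof}

In Hilbert space, \eqref{eq:main} can fail when none of \ref{i:hyp}--\ref{i:angle} is assumed.

\begin{example}\label{e:l2}
Let $\HH=\ell^2\times\ell^2$, $b:=(1/n)_{n\ge1}$ and $Tx:=(x_n/n)_{n\geq 1}$. Put $K_1:=\ell^2\times\RR_+b$ and $K_2:=\{(x,Tx):x\in\ell^2\}$. Then $K_1$ is not a linear subspace, yet $K_1\cap K_2=K_1^{\ominus}\cap K_2^{\oplus}=\{0\}$.
\end{example}

\begin{proof}
If $Tx=tb$, then $x=(t,t,\ldots)\in\ell^2$, so $x=0$. If $(v,w)\in K_1^{\ominus}\cap K_2^{\oplus}$, then $v=0$ and $v+Tw=0$, so $w=0$.
\end{proof}

\section{Positive angles and closed sums}\label{s:other}

The remaining main results of \cite{BOW1} were not needed above. For completeness, we derive them from Fact~\ref{f:proj}. In this section, $c_0:=c_0(K_1,K_2)$ and $\Pro_i:=\Pro_{K_i}$.

\subsection*{Formulas for the minimal angle}

The following is \cite[Theorems~3.1 and~4.6]{BOW1}. The former is stated there for convex sets, but it involves only their closed conical hulls.

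\begin{proposition}\label{p:formulas}
Suppose that $K_1\ne\{0\}$ and $K_2\ne\{0\}$. With $e$ ranging over $K_1\cap\Sph$, $f$ over $K_2\cap\Sph$, and $(x,y)$ over $(K_1\times K_2)\smallsetminus\{(0,0)\}$, put
\[
\alpha:=\sup\innp{e,f},\qquad\beta:=\inf\norm{e-f},\qquad\gamma:=\inf\frac{\norm{x-y}}{\norm{x}+\norm{y}},\qquad
\sigma:=\sup_{z\in\Sph}\innp{\Pro_1z,\Pro_2\Pro_1z}.
\]
Then:
\begin{enumerate}
\item\label{i:sigma} $c_0=\sqrt{\sigma}$.
\item\label{i:abc} $c_0=\max\{0,\alpha\}$ and $\alpha=1-\frac{\beta^2}{2}=1-2\gamma^2$.
\end{enumerate}
Consequently, $c_0<1\Leftrightarrow\sigma<1\Leftrightarrow\beta>0\Leftrightarrow\gamma>0$.
\end{proposition}

\begin{proof}
\ref{i:sigma}: Let $x\in\HH$. Fact~\ref{f:proj} with $w=0$ and $w=2\Pro_ix$ gives $\innp{x,\Pro_ix}=\norm{\Pro_ix}^2$. It follows that $\norm{\Pro_ix}\le\norm{x}$ and $x-\Pro_ix\in K_i^{\ominus}$. Hence $\innp{x,y}\le\innp{\Pro_2x,y}\le\norm{\Pro_2x}$ for $y\in K_2\cap\BB$, with equality at $y=\Pro_2x/\norm{\Pro_2x}$ (at $y=0$ if $\Pro_2x=0$). So $c_0$ is the supremum of $\norm{\Pro_2x}=\sqrt{\innp{x,\Pro_2x}}$ over $x\in K_1\cap\BB$. By positive homogeneity, the supremum over $K_1\cap\Sph$ is the same, and $\Pro_1(\Sph)$ lies between these two sets.

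\ref{i:abc}: Write $x=re$ and $y=sf$ with $r,s\ge0$, and put $t:=\innp{e,f}$. From $\innp{x,y}=rst$ we get $c_0=\max\{0,\alpha\}$. Next, we use the identity behind the Dunkl--Williams inequality \cite{DW}:
\[
\norm{x-y}^2=r^2+s^2-2rst=\tfrac{1-t}{2}(r+s)^2+\tfrac{1+t}{2}(r-s)^2.
\]
For fixed $e$ and $f$, the least value of $\norm{x-y}^2/(r+s)^2$ is therefore $\frac{1-t}{2}=\frac14\norm{e-f}^2$. Taking the infimum over $e$ and $f$ gives $\gamma^2=\frac{1-\alpha}{2}=\frac{\beta^2}{4}$.
\end{proof}

\subsection*{Closed sums of cones}

The next result is \cite[Theorem~4.7]{BOW1}. As there, and in \cite{Deutsch} for subspaces, we first bound approximate decompositions. The standard argument for nested convex sets then replaces weak compactness.

\begin{proposition}\label{p:closed}
If $c_0<1$, then $K_1-K_2$ is closed.
\end{proposition}

\begin{proof}
Let $z\in\overline{K_1-K_2}$. For $k\ge1$, the sets $E_k:=\{(x,y)\in K_1\times K_2:\norm{x-y-z}\le 1/k\}$ are nonempty, closed, convex and decreasing in $\HH\times\HH$. They are bounded, since \eqref{eq:cs} gives $\norm{x-y}^2\ge(1-c_0)(\norm{x}^2+\norm{y}^2)$ on $K_1\times K_2$. Put $w_k:=\Pro_{E_k}0$. By \eqref{eq:proj},
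\[
(\forall m\ge k)\quad\norm{w_m-w_k}^2\le\norm{w_m}^2-\norm{w_k}^2.
\]
Thus the bounded sequence $(\norm{w_k})$ is nondecreasing, and $(w_k)$ is Cauchy. Its limit $(x,y)$ lies in every $E_k$, so $z=x-y\in K_1-K_2$.
\end{proof}

\begin{remark}
Applied to $K_1$ and $-K_2$, the two propositions give the five criteria for the closedness of $K_1+K_2$ in \cite[Corollary~4.8]{BOW1}. We may assume that both cones are nonzero. Four of the criteria are the equivalent conditions in Proposition~\ref{p:formulas}. The fifth is that one cone is finite-dimensional and $K_1\cap(-K_2)=\{0\}$. It implies $\beta>0$ by the subsequence argument that ends the proof of Theorem~\ref{t:main}.
\end{remark}

\section{An application and conclusion}\label{s:appl}

In \cite[Theorem~4.2]{BOW2}, the duality of the Friedrichs angle is extended to cones. The hypotheses include that $c(K_1,K_2)<1$ and that $K_1\cap K_2$ and $K_1^{\oplus}\cap K_2^{\ominus}$ are linear subspaces. The authors ask in \cite[Question~4.1]{BOW2} whether nonlinear cones can satisfy the hypotheses, having excluded this in $\RR^2$. The strict inequality in Theorem~\ref{t:main} excludes it in every Hilbert space.

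\begin{corollary}\label{c:question}
If $c(K_1,K_2)<1$ and both $K_1\cap K_2$ and $K_1^{\oplus}\cap K_2^{\ominus}$ are linear subspaces, then $K_1$ and $K_2$ are linear subspaces.
\end{corollary}

\begin{proof}
Put $L:=K_1\cap K_2$ and $C_i:=K_i\cap L^{\perp}$. Then $C_1\cap C_2=\{0\}$ and $c_0(C_1,C_2)=c(K_1,K_2)<1$. Moreover, $K_i=C_i+L$, because $K_i+L=K_i$ and hence $x-\Pro_Lx\in C_i$ for $x\in K_i$.

Suppose that $K_1$ is not a linear subspace. Then neither is $C_1$. Theorem~\ref{t:main}\ref{i:angle}, applied in the Hilbert space $L^{\perp}$, provides $a\in C_1$ and
\[
v\in L^{\perp}\cap C_1^{\oplus}\cap C_2^{\ominus}\subseteq K_1^{\oplus}\cap K_2^{\ominus}
\]
with $\innp{a,v}>0$. So $-v\notin K_1^{\oplus}$, although $K_1^{\oplus}\cap K_2^{\ominus}$ is a linear subspace. This contradiction shows that $K_1$ is linear. The hypotheses are symmetric, since $K_2^{\oplus}\cap K_1^{\ominus}=-(K_1^{\oplus}\cap K_2^{\ominus})$, so $K_2$ is linear too.
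\end{proof}

To sum up, a closed convex cone that is not a subspace contains a translate of itself that avoids the origin. Separating this translate from the second cone proves every case of \cite[Theorem~4.11]{BOW1} directly. The argument is independent of the closedness of $K_1-K_2$, and it remains valid in spaces where that closedness fails (Example~\ref{e:l1}).

\end{document}
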